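\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{dfn}[prop]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathsf H}
\newcommand{\RL}{R_{\mathrm{LICQ}}}

\begin{document}
\title[Restoring LICQ at Subexponential Cost]{Restoring LICQ and Nondegeneracy in Nonlinear Programming at Subexponential Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generic nonlinear programs satisfy the linear independence constraint qualification (LICQ), strict complementarity, and nonsingularity of the KKT matrix. However, the perturbations used to prove this can leave a program exponentially close, in the number $n$ of variables, to a degenerate one. We show that the exponential loss can be avoided. If the data are bounded in $C^k$, $k\ge3$, each function can be changed by at most $\varepsilon$ in $C^k$ so that the new program is at distance at least $(\varepsilon/2n)^{n^{o(1)}}$ from every degenerate program. The bound covers all feasible points and all KKT points at once, hides no constant depending on $n$, and is independent of the number of inequality constraints.

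The perturbation has to be adapted to the data. Affine perturbations, and random perturbations with any fixed distribution, give only $\varepsilon^{\Omega(n)}$ in the worst case. We also show that no method gives a polynomial bound.
\end{abstract}
\maketitle

\section{Introduction}

Sensitivity analysis and the local theory of Newton-type methods usually assume LICQ, strict complementarity, and a nonsingular KKT matrix. The standard justification is that an arbitrarily small perturbation makes these conditions true \cite{SR,JJT}. The resulting estimates, however, depend on the margins by which the conditions hold.

Hatano \cite{Hatano} introduced a distance between constraint formulations and defined the LICQ radius, the distance to failure of LICQ at a given feasible point. The aim was to tell in advance how much a formulation can be changed without harm. In this language, the quantitative form of genericity is the following question.

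\begin{quote}
If every function in a program may be changed by $\varepsilon$, how large can the radius be made, simultaneously at all feasible points?
\end{quote}

A linear example shows the difficulty. Let $h=1/(2\sqrt n)$ and consider
\[
 -h\le x_i\le h\quad(i=1,\dots,n),\qquad \sum_{i=1}^n(2/3)^ix_i\le0 .
\]
Change each right-hand side by at most $h/10$. At the vertices of the new box, the last constraint takes the values $\theta+\sum_i\pm w_i$, where $w_i\in(2/3)^i[0.9h,1.1h]$ and $|\theta|\le 0.3h\le2w_1$. Since $w_i\le2w_{i+1}$, choosing the signs greedily gives a value of modulus at most $w_n$. Hence, \emph{whatever} right-hand sides were chosen, a further change of size at most $(2/3)^n$ makes $n+1$ constraints active at a feasible point.

A program can thus have exponentially many places at which it is almost degenerate, and a perturbation that repairs one may damage another. We prove that all of them can be repaired together with a loss that is subexponential in $n$.

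\subsection*{Contributions}

\begin{itemize}
\item Every program with $C^k$ data of norm at most one, $k\ge3$, and at most $n$ equalities is within $\varepsilon$ of a program whose distance to degeneracy is at least
\[
 (\varepsilon/2n)^{\exp(C\sqrt{\log 3n})},
\]
where $C$ depends only on $k$ (Theorem~\ref{thm:main}). In particular, this bounds the LICQ radius from below at every feasible point. The number of inequalities is arbitrary. Without inequalities, the exponent is polylogarithmic in $n$.

\item After this repair, later changes up to a size of the same form preserve active sets, and Newton's method converges from the old solutions (Corollary~\ref{cor:newton}).

\item A random perturbation whose distribution is independent of the data cannot guarantee more than $(C\varepsilon)^{n/k}$. The best perturbation in a fixed linear space can improve on this only by a factor of roughly the dimension of that space (Theorem~\ref{thm:oblivious}). For $\varepsilon=1/n$, the classical perturbations therefore give $n^{-\Omega(n)}$, whereas Theorem~\ref{thm:main} gives $\exp(-n^{o(1)})$.

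\item The exponent in Theorem~\ref{thm:main} cannot be replaced by a constant (Proposition~\ref{prop:nopoly}).
\end{itemize}

The main result is an existence theorem. We do not give an efficient algorithm for the perturbation, and we do not claim that the exponent is optimal. The perturbation is nonlinear even when the data are linear.

The proof lowers the \emph{degree} of degeneracy in rounds. Suppose that at every near-critical point the KKT matrix has few small eigenvalues and few surplus constraints are nearly active. Then the near-critical points are locally confined to a set of low effective dimension $h$. Under a localized random perturbation, $b$ small eigenvalues form an event of codimension about $b^2$, and $\beta$ surplus constraints form an event of codimension $\beta$. The Lov\'asz local lemma lets us compare these codimensions with $h$ instead of $n$. After $O(\sqrt{\log n})$ rounds $h$ is bounded, and one more round removes the remaining degeneracy.

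\subsection*{Organization of the paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} contains definitions and elementary tools. Section~\ref{sec:pairs} removes the dependence on the number of inequalities and defines the degree of degeneracy. Section~\ref{sec:random} analyzes one round. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:limits} proves the negative results.

\section{Related Works}\label{sec:related}

\subsection{Genericity and distances to ill-posedness}

Spingarn and Rockafellar \cite{SR} proved that the standard regularity conditions hold for almost all linear perturbations of the objective and shifts of the constraints. Jongen, Jonker, and Twilt \cite{JJT} developed the corresponding theory in function spaces. In linear programming, the removal of degeneracy by shifting right-hand sides goes back to Charnes \cite{Charnes}.

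Distance to ill-posedness as a measure of conditioning was studied by Demmel \cite{Demmel} and Renegar \cite{Renegar}. Lerario and Stecconi \cite{LS} use the distance to the discriminant in spaces of smooth maps. Hatano \cite{Hatano} computes the pointwise LICQ radius of a given formulation in a Hilbert space, including the cost of activating inactive inequalities. Our subject is the largest value of such a distance near an arbitrary program. Smoothed analysis \cite{ST} studies typical values under random perturbations. Our results show that the largest and the typical value can differ exponentially.

\subsection{Quantitative transversality}

The closest results are Yomdin's quantitative Sard, transversality, and Morse theorems \cite{Y83,Y05,YC}; see also Loi and Phien \cite{LP}. They obtain regularity by choosing a constant or linear perturbation through an entropy estimate. By Theorem~\ref{thm:oblivious}, no refinement of that choice gives a subexponential LICQ radius.

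Donaldson \cite{Donaldson} obtains uniform transversality by adding many local perturbations, and Mohsen \cite{Mohsen} gives a version relative to a submanifold. We also use local perturbations. In those works the dimension is fixed. Balls are divided into separated classes that are treated in turn, and each class reduces the margin. Since a fine cover of an $n$-dimensional region needs at least $n+1$ such classes, this scheme loses at least exponentially in $n$. We are not aware of an earlier subexponential bound on the attainable LICQ radius.

Two probabilistic ideas come from other subjects. The local lemma was used to find well-shaped perturbations of Delaunay triangulations by Boissonnat, Dyer, and Ghosh \cite{BDG}. The exponential shifts in Lemma~\ref{lem:sparse} follow the clustering method of Miller, Peng, and Xu \cite{MPX}. The new ingredient is the iterated reduction of the effective dimension, with estimates that avoid factors exponential in $n$.

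\section{Mathematical preliminaries and radii}\label{sec:prelim}

\subsection{Programs and their radii}

Let $B$ be the closed unit ball of $\R^n$ and fix an integer $k\ge3$. We work in $W=C^k(B)$ with the norm $\|f\|=\max_{0\le l\le k}\sup_B\|D^lf\|$. Vectors carry the Euclidean norm, and matrices and multilinear forms carry the operator norm. The ball is the domain of the data and is not itself a constraint. Unless stated otherwise, $C$ denotes constants depending only on $k$.

A formulation $P$ consists of $p\le n$ equalities $c_i=0$, $i\in E$, and $q$ inequalities $c_i\le0$, $i\in G$, with $c_i\in W$. (If $p>n$, LICQ cannot hold anywhere.) A \emph{program} $c=(c_i)_{i\in\{0\}\cup E\cup G}$ is a formulation together with an objective $c_0\in W$.

The distance $d_\infty$ between two programs, or two formulations, is $\max_i\|c_i-c_i'\|$, minimized over relabellings within $E$ and within $G$. The matching distance $d_{p,q}$ of \cite{Hatano} uses the $\ell^2$ sum in place of the maximum. Thus $d_\infty\le d_{p,q}\le\sqrt{p+q}\,d_\infty$ on formulations.

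The active set $I$ at a feasible point $x$ consists of $E$ and the $i\in G$ with $c_i(x)=0$. We call $x$ \emph{critical} if $\nabla c_0(x)+\sum_{i\in I}\lambda_i\nabla c_i(x)=0$ for some $\lambda\in\R^I$. No signs are imposed, so every KKT point is critical. The KKT matrix is the Hessian of $c_0+\sum_{i\in I}\lambda_ic_i$ with respect to $(x,\lambda)$.

\begin{dfn}
A program is nondegenerate if LICQ holds at every feasible point and, at every critical point, the KKT matrix is nonsingular and all active inequalities have nonzero multipliers. Let $R(c)$ be the $d_\infty$-distance from $c$ to the degenerate programs. Let $\RL(P)$ be the $d_\infty$-distance from $P$ to the formulations that fail LICQ at some feasible point.
\end{dfn}

The pointwise radius $r_{\mathrm{LICQ}}(P,x)$ of \cite{Hatano} is the $d_{p,q}$-distance to the formulations that are feasible at $x$ and fail LICQ there. If $P$ is the formulation of $c$, then
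\begin{equation}\label{eq:radii}
 R(c)\le\RL(P)\le r_{\mathrm{LICQ}}(P,x)\qquad\text{for every feasible }x.
\end{equation}

\subsection{Elementary tools}

We use three standard facts.

\begin{itemize}
\item For $0<\sigma\le1$, the unit ball of a $d$-dimensional normed space has a $\sigma$-net with at most $(3/\sigma)^d$ points.
\item Suppose that a Gaussian vector has covariance at least $\sigma^2\mathrm{Id}$. Conditionally on some of its coordinates, any $d$ other coordinates have joint density at most $\sigma^{-d}$.
\item (Local lemma \cite{EL,AS}.) Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each has probability at most $\theta$ and shares variables with at most $\Delta$ others. If $e\theta(\Delta+1)\le1$, then with positive probability none occurs.
\end{itemize}

The next lemma gives a covering bound in which the ambient dimension does not appear.

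\begin{lem}\label{lem:soft}
Let $K_1$ be a symmetric matrix, and let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with eigenvalues in $[-t,t]$. Put $d=\operatorname{rank}\Pi$ and $\Pi^\perp=\mathrm{Id}-\Pi$. Let $F$ be a $C^1$ map on a convex set $Z$ of diameter at most one, with $\|DF-K_1\|\le t/2$. If $\delta/t\le\sigma\le1$, then for every vector $u$ the set
\[
 \{z\in Z:\ |\Pi^\perp(F(z)+u)|\le\delta\}
\]
can be partitioned into at most $(3/\sigma)^d$ cells of diameter at most $8\sigma$.
\end{lem}

\begin{proof}
If $\zeta$ is the difference of two points of the set, then
$t|\Pi^\perp\zeta|\le|\Pi^\perp K_1\zeta|\le2\delta+t|\zeta|/2$.
Hence $|\zeta|\le2|\Pi\zeta|+4\delta/t$. Now cover $\Pi Z$ by at most $(3/\sigma)^d$ balls of radius $\sigma$.
\end{proof}

For an index set $T$ of size $b$, a \emph{$T$-basis} is a matrix with $b$ columns whose rows indexed by $T$ form the identity. Every $b$-dimensional subspace of $\R^{n'}$, $n'\le n$, is spanned by a $T$-basis of norm at most $n$ for some $T$. Indeed, choose a $b\times b$ minor of largest modulus in any basis. By Cramer's rule, the corresponding $T$-basis has entries in $[-1,1]$.

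\begin{lem}\label{lem:block}
Let $M_1,M_2$ be matrices that agree outside the block $T'\times T$. Suppose that, for $l=1,2$, there are a $T$-basis $\Xi_l$ and a $T'$-basis $\Xi_l'$ of norms at most $\kappa$ such that $\|M_l\Xi_l\|\le\delta\kappa$ and $\|M_l^\top\Xi_l'\|\le\delta\kappa$. Then $\|M_2-M_1\|\le2\delta\kappa^2$.
\end{lem}

\begin{proof}
The $T'\times T$ block of $M_2-M_1$ equals $\Xi_2'^\top M_2\Xi_1-\Xi_2'^\top M_1\Xi_1$.
\end{proof}

\section{Near-critical pairs}\label{sec:pairs}

\subsection{Reducing the number of nearly active inequalities}

Fix $0<\varepsilon\le1$ and put
\[
 \eta=\frac{\varepsilon}{20},\qquad
 \sigma_*=\frac{\eta}{\log(4(3/\eta)^n)},\qquad
 t_*=\frac{\sigma_*^2}{100}.
\]
Note that $(\varepsilon/2n)^C\le t_*<\eta$.

\begin{lem}\label{lem:sparse}
Let $\|c_i\|\le1$ for all $i$. One can subtract a constant in $[\eta,6\eta]$ from each inequality so that the resulting program $c^*$ has the following property. At every point of
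\[
 X=\{x\in B:\ c_i^*(x)\le t_*\text{ for all }i\in G\},
\]
fewer than $2n$ indices $i\in G$ satisfy $c_i^*(x)\ge-t_*$.
\end{lem}

\begin{proof}
Assume $G\neq\emptyset$. At each point of an $\eta$-net of $B$, select an inequality with the largest value. The selected set $G'$ has at most $(3/\eta)^n$ elements, and $\max_{G'}c_i\ge\max_Gc_i-2\eta$ on $B$. Let $Y_i$ be independent exponential variables of mean one, and set
\[
 c_i^*=c_i-2\eta+\sigma_*Y_i\quad(i\in G'),\qquad
 c_i^*=c_i-6\eta\quad(i\in G\setminus G').
\]
With probability at least $3/4$, all $\sigma_*Y_i$ are at most $\eta$. For $i\in G\setminus G'$ we have $c_i^*\le\max_{l\in G'}c_l^*-2\eta<-t_*$ on $X$.

Suppose that the property fails at $x\in X$, and let $y$ be a nearest point of a fixed $t_*$-net. Then $c_i^*(y)\le2t_*$ for all $i\in G'$, and $c_i^*(y)\ge-2t_*$ for at least $2n$ of these indices. For fixed $y$, condition on the set of indices satisfying the latter inequality. By memorylessness, each of them independently satisfies $c_i^*(y)\le2t_*$ with probability at most $4t_*/\sigma_*$. The probability of failure is therefore at most
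\[
 (3/t_*)^n(4t_*/\sigma_*)^{2n}=0.48^n<1/2.\qedhere
\]
\end{proof}

We keep $c^*$ and $X$ fixed until the end of Section~\ref{sec:main}. A program $c$ is \emph{admissible} if $\|c_i-c_i^*\|\le t_*/10$ for all $i$. Its functions have norm at most $2$, and its feasible set lies in $X$. For $x_0\in X$, let
\[
 A(x_0)=\{0\}\cup E\cup\{i\in G:\ c_i^*(x_0)\ge-t_*\}.
\]
Then $|A(x_0)|\le3n$, and every admissible program satisfies
\begin{equation}\label{eq:local}
 c_i(x)<-t_*/2\qquad\text{if } i\notin A(x_0)\text{ and }|x-x_0|\le t_*/10 .
\end{equation}

\subsection{The degree of degeneracy}

A failure of LICQ is a critical point of one constraint subject to others. We therefore let any function play the role of the objective. A \emph{pattern} is a pair $\pi=(j,I)$ with
\[
 I\subset E\cup G,\qquad |I|\le n,\qquad j\in(\{0\}\cup E\cup G)\setminus I,\qquad E\subset I\cup\{j\}.
\]
Fix $\Lambda\ge1$. For $z=(x,\lambda)\in B\times[-\Lambda,\Lambda]^I$, put
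\[
 L(z)=c_j(x)+\sum_{i\in I}\lambda_ic_i(x),\qquad \Psi=\nabla L=(\nabla_xL,\,c_I),
\]
\[
 J=Dc_I,\qquad K=D\Psi=\begin{pmatrix}\nabla_x^2L&J^\top\\ J&0\end{pmatrix}.
\]
The pattern is omitted from this notation. For other programs $\tilde c,c^0,\dots$ we write $\tilde\Psi,\Psi^0$, and so on.

\begin{dfn}
The pair $(\pi,z)$ is $t$-critical if $x\in X$, $|\Psi(z)|\le t$, and either $j=0$ or $|c_j(x)|\le t$. A $t$-surplus index of the pair is an $i\in(E\cup G)\setminus I$ with $|c_i(x)|\le t$.

A program satisfies $\HH(t,m,\beta)$ if, at every $t$-critical pair, $K$ has at most $m$ eigenvalues in $[-t,t]$ and there are at most $\beta$ $t$-surplus indices.
\end{dfn}

Eigenvalues and singular values are counted with multiplicity. If $j\ne0$, then $j$ itself is a surplus index. The property $\HH(t,m,\beta)$ is preserved when $t$ decreases. Our goal is $\HH(t,0,0)$.

The letter $\Gamma$ denotes quantities of the form $(2n\Lambda)^C$, which may change from one occurrence to the next. Only finitely many values of $C$ occur. We fix $C_0\ge3$, depending only on $k$, so that
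\[
 t_\Lambda=t_*(2n\Lambda)^{-C_0}
\]
satisfies $100\,\Gamma t_\Lambda\le t_*$ for all of them. In particular, $\Gamma\le1/t$ whenever $t\le t_\Lambda$.

For an admissible program, $\Psi$ and $K$ are $\Gamma$-Lipschitz. Since $\Psi$ is affine in $\lambda$,
\begin{equation}\label{eq:affine}
 |\Psi(z)-\Psi(z')-K(z')(z-z')|\le\Gamma|x-x'| .
\end{equation}
Changing each function by at most $s$ changes $\Psi$, $J$, and $K$ by at most $\Gamma s$. By Weyl's inequality, for admissible programs and $t\le t_\Lambda$,
\begin{equation}\label{eq:stable}
 c\text{ satisfies }\HH(t,m,\beta),\ \ \max_i\|c_i'-c_i\|\le t^2
 \ \Longrightarrow\ c'\text{ satisfies }\HH(t/2,m,\beta).
\end{equation}

\section{Localized random perturbations}\label{sec:random}

Throughout this section $t\le t_\Lambda$, the program $c$ satisfies $\HH(t,m,\beta)$, and every program within $t$ of $c$ is admissible. Let $h$ be an integer with
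\begin{equation}\label{eq:h}
 h\ge1+m+\beta\,\frac{\log3n}{\log(1/t)} .
\end{equation}
This is the effective dimension. We use the scales
\[
 r=t^4,\qquad a=t^{100k},
\]
so that $\Gamma\le1/t\le a^{-1/300}$. Let $\Sigma$ be the set of $a^{0.9}$-critical pairs of $c$.

\subsection{The construction}

\begin{lem}\label{lem:pieces}
Let $x_0\in X$. The pairs in $\Sigma$ with $|x-x_0|\le3\sqrt n\,r$ can be partitioned into at most $a^{-h}$ pieces, each having a single pattern and diameter at most $a^{0.8}$.
\end{lem}

\begin{proof}
Let $A_0=\{i\in E\cup G:|c_i(x_0)|\le t/2\}$. By \eqref{eq:local}, $|A_0|<3n$. Each pair in question has $I\subset A_0$ and $j\in A_0\cup\{0\}$. Every element of $A_0\setminus I$ is a $t$-surplus index, so $|A_0\setminus I|\le\beta$. Hence at most $(3n)^{\beta+1}\le t^{-h}$ patterns occur.

Fix a pattern and one of its points $z'$. By \eqref{eq:affine}, each of its other points $z$ satisfies $|K(z')(z-z')|\le\Gamma t^4$. Thus $z-z'$, which has norm at most $\Gamma$, is within $\Gamma t^3$ of a fixed subspace of dimension at most $m$. These points can therefore be divided into at most $t^{-4m}$ sets of diameter at most $\Gamma t^3$.

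On the convex hull of such a set, $K$ is within $t/2$ of its value at any point of the set. Apply Lemma~\ref{lem:soft} with $F=\Psi$, $u=0$, $\delta=a^{0.9}$, and $\sigma=a^{0.8}/8$. The total number of pieces is at most $t^{-h-4m}(24a^{-0.8})^m\le a^{-h}$.
\end{proof}

Consider the $n+1$ cubical grids of side $r$ obtained by translating the standard one by $lr(1,\dots,1)/(n+1)$, $l=0,\dots,n$. Put $w=r/(8(n+1))$. The \emph{core} of a cube $Q$ consists of its points at distance at least $4w$ from $\partial Q$. Each coordinate of a point is closer than $4w$ to the walls of at most one grid. Hence the cores cover $\R^n$.

Let $\chi_Q$ be a product of smooth one-variable cutoffs that is supported in the interior of $Q$, equals one at the points of $Q$ at distance at least $2w$ from $\partial Q$, and has $C^k$ norm at most $\Gamma r^{-k}$. Summing over the cubes that meet $B$, define
\begin{equation}\label{eq:pert}
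 \tilde c_i=c_i+\sum_Q\chi_Q\,\varphi_{Q,i}.
\end{equation}
Here the $\varphi_{Q,i}$ are independent random polynomials of degree at most two. The coefficient vector of $\varphi_{Q,i}/a$ is a standard Gaussian vector in dimension $D=\binom{n+2}2$, conditioned to have norm at most $\sqrt{6nD}$. We call this condition the \emph{norm bound}. By Markov's inequality, $3n$ unconditioned vectors all satisfy it with probability at least $1/2$.

Each point lies in at most $n+1$ supports. Therefore
\begin{equation}\label{eq:size}
 \|\tilde c_i-c_i\|\le\Gamma ar^{-k}=\Gamma a^{0.96},
\end{equation}
and $c_i$, $\Psi$, $J$, and $K$ change by at most $a^{0.95}$. In particular, every $a^2$-critical pair of $\tilde c$ belongs to the deterministic set $\Sigma$.

In each application below, certain $a^2$-critical pairs of $\tilde c$ will be called \emph{bad}. Badness will be a closed condition on the pair and on the derivatives of $\tilde c$ of order at most two at $x$.

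For each cube $Q$, use Lemma~\ref{lem:pieces} to divide the pairs of $\Sigma$ over its core into at most $a^{-h}$ pieces. For a piece with pattern $(j,I)$, choose one of its points $z_1=(x_1,\lambda_1)$ and put
\[
 K_1=K(z_1),\qquad A=A(x_1),\qquad
 Z=\{z\in B\times[-\Lambda,\Lambda]^I:\ |z-z_1|\le a^{0.8}\}.
\]
Fix the polynomials of all other cubes. Since $a^{0.8}<w$, over $Z$ we have
\[
 \tilde c_i=c_i^0+\varphi_i,\qquad \varphi_i=\varphi_{Q,i},\qquad \|K^0-K_1\|\le t/4,
\]
where $c^0$ is fixed. By \eqref{eq:local}, $A$ contains $I\cup\{j\}$ and every possible surplus index. Give the $\varphi_i$, $i\in A$, their unconditioned Gaussian law. The \emph{local risk} is the probability that they satisfy the norm bound and the piece contains a bad pair.

\begin{lem}\label{lem:glue}
If every local risk is at most $a^{3h}$, then some perturbation \eqref{eq:pert} has no bad pair.
\end{lem}

\begin{proof}
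For each cube $Q$ whose core meets the projection of $\Sigma$, let $\mathcal E_Q$ be the event that a bad pair lies over this core. Imposing the norm bound at most doubles the probability for each piece. Hence $\mathbb P(\mathcal E_Q)\le2a^{2h}$.

The event $\mathcal E_Q$ is determined by the polynomials of the cubes that meet $Q$. If it shares variables with $\mathcal E_{Q'}$, then $Q'$ lies within $3\sqrt n\,r$ of any point of $Q$. The part of $\Sigma$ over this region consists of at most $a^{-h}$ pieces, and each piece meets at most one core of each grid. So there are at most $(n+1)a^{-h}$ such events. Since $2ea^{2h}((n+1)a^{-h}+1)\le1$, the local lemma applies.
\end{proof}

\subsection{Lowering the degree of degeneracy}

Put $b=\lceil6\sqrt h\,\rceil$. We write vectors of $\R^n\times\R^I$ as $\zeta=(\xi,\mu)$.

\begin{lem}\label{lem:round}
There is a perturbation \eqref{eq:pert} such that, at every $a^2$-critical pair of $\tilde c$:
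\begin{enumerate}
\item there are fewer than $15h$ $a^2$-surplus indices;
\item $\tilde J$ has fewer than $b$ singular values in $[0,a^2]$;
\item there is no $b$-dimensional subspace on which $|\tilde K\zeta|\le a^2|\zeta|$ and $|\xi|\ge t|\zeta|$.
\end{enumerate}
\end{lem}

\begin{proof}
Call an $a^2$-critical pair bad if one of these assertions fails. To estimate a local risk, let $\Phi=\varphi_j+\sum_{i\in I}\lambda_{1,i}\varphi_i$ and introduce
\[
 u=(\nabla\Phi(x_1),\varphi_I(x_1)),\quad
 v=\varphi_{A\setminus I}(x_1),\quad
 N=D\varphi_I(x_1),\quad
 S=\nabla^2\Phi .
\]
We identify $S$ with its upper triangle. These quantities can be prescribed arbitrarily: first choose affine $\varphi_i$ for $i\ne j$, and then solve for $\varphi_j$. This gives a right inverse of norm at most $\Gamma$ for the linear map from the coefficients to $(u,v,N,S)$. So $(u,v,N,S)$ is Gaussian with covariance at least $(a/\Gamma)^2\mathrm{Id}$.

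Under the norm bound, the contributions of $\varphi$ to the function values and to $\Psi$, $J$, and $K$ vary over $Z$ by at most $\Gamma a^{1.8}$. A bad point $z$ thus satisfies $|\Psi^0(z)+u|\le a^{1.7}$. Condition on $u$. By Lemma~\ref{lem:soft} with $\sigma=a^{1.6}$, the points of $Z$ satisfying this inequality form at most $a^{-2h}$ cells of diameter at most $8a^{1.6}$. The cells do not depend on $(v,N,S)$.

Fix a cell and a point $z'=(x',\lambda')$ in it. If the cell contains a bad point, then one of (1)--(3) fails, with threshold $a^{1.5}$ in place of $a^2$, for the respective objects
\[
 c_i^0(x')+v_i,\qquad J^0(x')+N,\qquad
 K^0(z')+\begin{pmatrix}S&N^\top\\N&0\end{pmatrix}.
\]
For (1), the conditional probability is at most $(3n\,\Gamma a^{0.5})^{15h}\le a^{6h}$.

For (2), use the left and right singular subspaces belonging to $b$ small singular values. They have a $T'$-basis and a $T$-basis of norm at most $n$. For (3), choose a $T$-basis of the projection of the subspace to $\R^n$ and lift it. This gives a $T$-basis of norm at most $n/t$ with $T\subset\{1,\dots,n\}$, and we take $T'=T$.

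In both cases there are at most $n^{2b}$ choices of $(T',T)$. Fix one, and condition also on all entries outside the corresponding block of $N$ or $S$. By Lemma~\ref{lem:block}, failure confines that block to a set of diameter at most $2a^{1.5}n^2/t^2$. The block has at least $b(b+1)/2$ free entries. Each of the two conditional probabilities is therefore at most
\[
 n^{2b}\bigl(\Gamma a^{0.5}t^{-2}\bigr)^{b(b+1)/2}\le a^{0.2b^2}\le a^{6h}.
\]
Summing over the cells, the local risk is at most $3a^{4h}\le a^{3h}$. Apply Lemma~\ref{lem:glue}.
\end{proof}

A singular value of $J$ of order $a$ may produce an eigenvalue of $K$ of order $a^2$. For this reason we apply the lemma twice, at different scales.

\begin{prop}\label{prop:reduce}
Let $\ell=6\cdot10^4k^2$. Some program within $t^2$ of $c$ satisfies $\HH(t^\ell,2b,15h)$.
\end{prop}

\begin{proof}
Let $c'$ be given by Lemma~\ref{lem:round}. By \eqref{eq:stable}, it satisfies $\HH(t_1,m,\beta)$ with $t_1=a^3$. Apply the lemma to $c'$ with $t_1$, the same $h$, and $a_1=t_1^{100k}$, obtaining $c''$. Then $a_1^2=t^\ell$, and $c''$ is within $t^2$ of $c$ by \eqref{eq:size}.

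Consider an $a_1^2$-critical pair of $c''$. Assertion (1) of the second application bounds its surplus indices. The pair is $a^2$-critical for $c'$. By assertion (2) of the first application, $J''$ has fewer than $b$ singular values in $[0,a^2/2]$.

Suppose that $K''$ has $2b$ eigenvalues in $[-a_1^2,a_1^2]$. The span of their eigenvectors contains a $b$-dimensional subspace on which $\mu$ is orthogonal to the left singular vectors of those small singular values. Since $|I|\le n$, a unit vector $\zeta=(\xi,\mu)$ of this subspace satisfies
\[
 \tfrac12a^2|\mu|\le|J''^\top\mu|\le\Gamma|\xi|+a_1^2 .
\]
This forces $|\xi|\ge a^3=t_1$, contrary to assertion (3) of the second application.
\end{proof}

\subsection{Removing the remaining degeneracy}

\begin{prop}\label{prop:finish}
Some program within $t^2$ of $c$ satisfies $\HH(a^{10h},0,0)$.
\end{prop}

\begin{proof}
Put $\sigma=a^{5h}$. Call a $\sigma^2$-critical pair of $\tilde c$ bad if it has a $\sigma^2$-surplus index or if $\tilde K$ has an eigenvalue in $[-\sigma^2,\sigma^2]$.

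To estimate a local risk, fix all coefficients of the $\varphi_i$ except their constant terms $\gamma_i$ and the linear coefficient $y\in\R^n$ of $\varphi_j$. We may assume that the fixed coefficients satisfy the norm bound. Absorb them into $c^0$; the estimate $\|K^0-K_1\|\le t/4$ remains valid. With $u=(y,\gamma_I)$, we now have exactly
\[
 \tilde\Psi=\Psi^0+u,\qquad \tilde K=K^0\qquad\text{on }Z.
\]
The free coefficients are independent Gaussians of variance $a^2$.

Let $\Pi$ be the projection of Lemma~\ref{lem:soft}, of rank $d\le m$, and condition on $\Pi^\perp u$. By that lemma, all possible bad points lie in at most $(3/\sigma)^d$ fixed cells of diameter at most $8\sigma$. If a cell contains a bad point, every point $z'$ of the cell satisfies
\begin{equation}\label{eq:ball}
 |\Psi^0(z')+u|\le\Gamma\sigma .
\end{equation}
This confines $\Pi u$ to a ball of radius $\Gamma\sigma$. A surplus index $i$ also confines $\gamma_i$ to an interval of length $\Gamma\sigma$, determined by $z'$ and $u$. The probability of a bad point of the first kind in the cell is therefore at most $3n(\Gamma\sigma/a)^{d+1}$.

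For the second kind, choose $z'$ in the cell so that $K^0(z')$ has a unit eigenvector $\nu$ with eigenvalue in $[-\sigma^2,\sigma^2]$. If there is no such point, there is nothing to estimate. We have $|K_1\nu|\le t/2$, so $|\Pi^\perp\nu|\le1/2$ and $|\Pi\nu|\ge1/2$. If the cell contains a bad point, Taylor's formula at $z'$ gives
\[
 |\nu\cdot(\Psi^0(z')+u)|\le\Gamma\sigma^2 .
\]
Together with \eqref{eq:ball}, this confines $\Pi u$ to a box with one side $\Gamma\sigma^2$ and $d-1$ sides $\Gamma\sigma$. Its probability is at most $\sigma(\Gamma\sigma/a)^d$.

Summing over the cells, the local risk is at most $\sigma(\Gamma/a)^{m+1}\le\sigma a^{-2h}=a^{3h}$. Apply Lemma~\ref{lem:glue}.
\end{proof}

\section{The subexponential bound}\label{sec:main}

Proposition~\ref{prop:finish} alone would give an exponent proportional to $n$. We apply it only after $h$ has become bounded. Write
\begin{equation}\label{eq:omega}
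 \omega=C(\log3n)^C\exp\Bigl(C\sqrt{\log(1+\min\{n,q\})}\Bigr).
\end{equation}
For every $q$, we have $\omega\le\exp(C'\sqrt{\log3n})=n^{o(1)}$, where $C'$ depends only on $k$.

\begin{prop}\label{prop:iterate}
Let $t\le t_\Lambda$, and suppose that every program within $2t$ of $c$ is admissible. For a suitable $C$ in \eqref{eq:omega}, some program within $t$ of $c$ satisfies $\HH(t^\omega,0,0)$.
\end{prop}

\begin{proof}
Put $\beta_*=\min\{q+1,2n\}$. A pattern omits at most one equality from $I$. By Lemma~\ref{lem:sparse} and \eqref{eq:local}, every admissible program satisfies $\HH(t,2n,\beta_*)$. We may thus start with $h_0=4n+1$.

Apply Proposition~\ref{prop:reduce} repeatedly, with thresholds $t_s=t^{\ell^s}$ for $s=0,1,\dots$. Since $\log(3n)/\log(1/t_s)\le\ell^{-s}$, condition \eqref{eq:h} holds with
\begin{align*}
 h_{s+1}&=\Bigl\lceil1+2\lceil6\sqrt{h_s}\,\rceil+\ell^{-s-1}\min\{15h_s,\beta_*\}\Bigr\rceil\\
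 &\le\max\bigl\{32\sqrt{h_s},\ 2^{-s-1}\min\{h_s,\beta_*\}\bigr\}.
\end{align*}
Stop when $h_s\le2048$. Until then the sequence decreases.

A step in which the first term is the maximum at least halves $\log_2(h_s/1024)$. There are at most $1+\log_2\log_2h_0$ such steps. After $l\ge1$ steps of the other kind, we have $1\le h_s\le\beta_*2^{-l(l+1)/2}$. Hence we stop at an index
\[
 s\le1+\log_2\log_2(4n+1)+\sqrt{2\log_2\beta_*}.
\]
Now apply Proposition~\ref{prop:finish} with $h=2048$. The final threshold is $t^{C\ell^s}\ge t^\omega$. The perturbations have total size at most $\sum_st_s^2\le t$, so the admissibility hypothesis of Section~\ref{sec:random} holds at every step.
\end{proof}

\begin{thm}[Subexponential nondegeneracy radius]\label{thm:main}
For every integer $k\ge3$ there is a constant $C$ with the following property. Let $n\ge1$, $p\le n$, $q\ge0$, and $0<\varepsilon\le1$. With $\omega$ as in \eqref{eq:omega}, put
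\[
 \delta=(\varepsilon/2n)^{\omega}.
\]
For every program $c$ with all $\|c_i\|\le1$, there is a program $\tilde c$ such that
\[
 \|\tilde c_i-c_i\|\le\varepsilon\ \text{ for all }i,\qquad
 \tilde c_i\le c_i\ \text{ for }i\in G,\qquad
 R(\tilde c)\ge\delta .
\]
More precisely, every program within $\delta$ of $\tilde c$ has the following properties.
\begin{enumerate}
\item At every feasible point at most $n$ constraints are active, and all singular values of their Jacobian are at least $\delta$.
\item At every critical point, each inactive inequality has slack at least $\delta$, each active inequality has a multiplier of modulus at least $\delta$, and the KKT matrix has an inverse of norm at most $1/\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Construct $c^*$ by Lemma~\ref{lem:sparse}, and let $\omega_0$ be the exponent of Proposition~\ref{prop:iterate}. We apply that proposition twice. The first application gives LICQ and bounds the multipliers.

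Take $\Lambda=1$ and $t=t_\Lambda$. We obtain a program $c^{(1)}$ satisfying $\HH(\delta_1,0,0)$, where $\delta_1=t^{\omega_0}$. Let $c'$ be within $\delta_1^2$ of $c^{(1)}$. It is admissible and satisfies $\HH(\delta_1/2,0,0)$ by \eqref{eq:stable}.

Let $x$ be feasible for $c'$, with active set $I$. Suppose that $E\subset I'\subset I$ and $|I'|\le n+1$. We claim that
\begin{equation}\label{eq:licq}
 \Bigl|\sum_{i\in I'}\mu_i\nabla c_i'(x)\Bigr|\ge\frac{\delta_1}2\max_i|\mu_i|\qquad(\mu\in\R^{I'}).
\end{equation}
Otherwise, divide by a coefficient $\mu_j$ of largest modulus. This gives a $(\delta_1/2)$-critical pair with pattern $(j,I'\setminus\{j\})$ and surplus index $j$, which is impossible. Since $n+1$ vectors in $\R^n$ are dependent and $p\le n$, it follows that $|I|\le n$. Hence \eqref{eq:licq} holds for $I'=I$. In particular, the multipliers at every critical point of $c'$ have modulus at most $4/\delta_1$.

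Now take $\Lambda=4/\delta_1$ and $t=t_\Lambda\le\delta_1^3$. Applied to $c^{(1)}$, the proposition gives $\tilde c$ satisfying $\HH(\delta_2,0,0)$ for this $\Lambda$, where $\delta_2=t^{\omega_0}$. Let $c'$ be within $\delta_2^2$ of $\tilde c$. Then \eqref{eq:licq} applies to $c'$, and $c'$ satisfies $\HH(\delta_2/2,0,0)$.

A critical point of $c'$ with active set $I$ gives a $0$-critical pair with pattern $(0,I)$. Therefore the KKT matrix has no eigenvalue in $[-\delta_2/2,\delta_2/2]$, and every inactive inequality has slack greater than $\delta_2/2$. Suppose that $|\lambda_i|\le\delta_2/4$ for some $i\in I\cap G$. Removing $i$ from $I$ gives a $(\delta_2/2)$-critical pair with surplus index $i$, which is again impossible.

This proves (1) and (2) with $\delta_2^2$ in place of $\delta$. The definitions of $t_*$ and $t_\Lambda$ give $\log(1/\delta_2^2)\le C\omega_0^2\log(2n/\varepsilon)$. Thus $\delta_2^2\ge\delta$ after enlarging $C$ in \eqref{eq:omega}. Finally, $\tilde c$ is within $t_*/10<\eta$ of $c^*$. Hence $\|\tilde c_i-c_i\|\le7\eta\le\varepsilon$ for all $i$, and $\tilde c_i\le c_i$ for $i\in G$.
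\end{proof}

By \eqref{eq:radii}, the pointwise LICQ radius of the new formulation is at least $\delta$ at every feasible point. To measure the repair itself in $d_{p,q}$, replace $\varepsilon$ by $\varepsilon/\sqrt{p+q}$. When $p=0$, every feasible point of $c$ remains feasible.

The theorem gives one tolerance for later changes that is valid for all solutions.

\begin{cor}\label{cor:newton}
Let $(x,\lambda)$ be a critical point of $\tilde c$ with $|x|\le1-\delta$, and let $c'$ be within $s\le\delta^8$ of $\tilde c$. Then $c'$ has a critical point within $4s\delta^{-3}$ of $(x,\lambda)$, with the same active set and the same signs of the inequality multipliers. Newton's method for the active KKT equations of $c'$, started at $(x,\lambda)$, converges to it quadratically.
\end{cor}

\begin{proof}
By assertion (1), $|\lambda|\le2/\delta$. Since $C$ is large, $K'$ is $\delta^{-2}$-Lipschitz on the $\delta$-ball about $(x,\lambda)$. At its center, $|\Psi'|\le s\delta^{-2}$ and $\|K'^{-1}\|\le2/\delta$. The Kantorovich product is at most $4s\delta^{-6}<1/2$. The Newton--Kantorovich theorem \cite{OR} gives quadratic convergence to a zero of $\Psi'$ within $4s\delta^{-3}$. This displacement is too small to change the sign of a slack or multiplier of modulus at least $\delta$.
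\end{proof}

\section{Limits on the attainable radius}\label{sec:limits}

In this section the formulation is a single constraint $g$, of either type. If $\nabla g(x)=0$, then subtracting the constant $g(x)$ destroys LICQ at $x$. Hence
\begin{equation}\label{eq:value}
 \RL(g)\le|g(x)|\qquad\text{whenever }\nabla g(x)=0.
\end{equation}

\begin{thm}[Perturbations chosen independently of the data]\label{thm:oblivious}
There is $C$, depending only on $k$, such that the following holds whenever $M=\lfloor(C\varepsilon)^{-n/k}\rfloor\ge2$.
\begin{enumerate}
\item For every random $\varphi\in W$ with $\|\varphi\|\le\varepsilon$, there is $g$ with $\|g\|\le1$ such that $\RL(g+\varphi)\le2\varepsilon/M$ with probability at least $1/2$.
\item For every linear subspace $V\subset W$ of finite dimension $D\ge1$, there is $g$ with $\|g\|\le1$ such that $\RL(g+\varphi)\le4\varepsilon D\log(3M)/M$ for all $\varphi\in V$ with $\|\varphi\|\le\varepsilon$.
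\end{enumerate}
\end{thm}

\begin{proof}
Let $\rho=(C\varepsilon)^{1/k}/8$. The ball $\frac12B$ contains $4\rho$-separated points $x_1,\dots,x_M$. Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[3,\infty)$. For $y_l\in[-2\varepsilon,2\varepsilon]$, put
\[
 g(x)=\sum_{l=1}^M\chi\Bigl(\frac{|x-x_l|^2}{\rho^2}\Bigr)\Bigl(y_l+3\varepsilon\frac{|x-x_l|^2}{\rho^2}\Bigr).
\]
The supports are disjoint. Thus $\|g\|\le1$ if $C$ is large enough, independently of $n$. For $\|\varphi\|\le\varepsilon$, let
\[
 m_l(\varphi)=\min_{|x-x_l|\le\rho}\bigl(3\varepsilon|x-x_l|^2/\rho^2+\varphi(x)\bigr)\in[-\varepsilon,\varepsilon].
\]
The minimum is attained in the interior and is $1$-Lipschitz in $\varphi$. By \eqref{eq:value}, $\RL(g+\varphi)\le\min_l|y_l+m_l(\varphi)|$.

Choose the $y_l$ independently and uniformly. For fixed $\varphi$ and $\tau\le\varepsilon$, the last minimum exceeds $\tau$ with probability at most $\exp(-M\tau/2\varepsilon)$. Taking $\tau=2\varepsilon/M$ and using Fubini's theorem proves (1).

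For (2), let $\tau=2\varepsilon D\log(3M)/M$. If $\tau>\varepsilon$, take all $y_l=0$. Otherwise, the $\varepsilon$-ball of $V$ has a $\tau$-net with at most $(3M/2)^D$ points. Each fails with probability at most $(3M)^{-D}$. Some choice of the $y_l$ therefore gives the bound $\tau$ on the net and $2\tau$ on the ball.
\end{proof}

Even with unrestricted perturbations, the exponent has to grow with the dimension.

\begin{prop}\label{prop:nopoly}
For every $\alpha$ there is $n$ such that, for all sufficiently small $\varepsilon$, some $g$ with $\|g\|\le1$ satisfies $\RL(g+\varphi)\le\varepsilon^\alpha$ whenever $\|\varphi\|\le\varepsilon$.
\end{prop}

\begin{proof}
In this proof, constants may also depend on $\alpha$ and $n$. Let $\mathsf S(\alpha)$ be the following statement. There is $n$ such that, for every small $\eta>0$, some smooth $g$ with $\|g\|_{C^k(\R^n)}\le C$ has this property: whenever $\|\varphi\|\le\eta$, the function $g+\varphi$ has an interior critical point in $B$ with value of modulus at most $C\eta^\alpha$.

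A cutoff of $x^2$ proves $\mathsf S(1)$. By \eqref{eq:value} and scaling, it suffices to show that $\mathsf S(\alpha)$ implies $\mathsf S(\alpha+1/2)$ for $\alpha\ge1$.

Suppose that $\mathsf S(\alpha)$ holds in dimension $n'$. Let $D$ be the dimension of the space of polynomials of degree less than $k$ on $\R^{n'}$. Put $\kappa=1/(2\alpha)$ and choose $n>n'$ with $\kappa n/k>D$. Let $\rho=\eta^{1/k}$, and choose at least $\eta^{-n/k}/C$ points $x_l\in\frac12B$ that are $6\rho$-separated. For $\|\varphi\|\le\eta$ and $\xi$ in the unit ball of $\R^{n'}$, define
\[
 \psi_l^\varphi(\xi)=\min_{y\in\R^{n-n'},\,|y|\le1}\bigl(|y|^2+\Phi(\rho\xi,\rho y)\bigr),
 \qquad \Phi(u,v)=\eta^{-1}\varphi(x_l+(u,v)).
\]
The minimizer is unique and interior. It is $y=v(\rho\xi)/\rho$, where $v(u)$ solves $v=-\frac12\rho^2\nabla_v\Phi(u,v)$. By the implicit function theorem, $v$ is bounded in $C^{k-1}$. Since $\nabla\psi_l^\varphi(\xi)=\rho\nabla_u\Phi(\rho\xi,v(\rho\xi))$, we obtain $\|D^i\psi_l^\varphi\|\le C\rho^i$ for $0\le i\le k$. In particular, $\psi_l^\varphi$ is uniformly within $C\eta$ of a polynomial of degree less than $k$ with bounded coefficients.

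Choose independent polynomials $p_l$ of degree less than $k$, with coefficients uniform in a large fixed cube. For fixed $\varphi$, each $l$ satisfies $\sup|p_l+\psi_l^\varphi|\le C\eta$ with probability at least $\eta^D/C$. The probability that no $l$ does so is at most $\exp(-\eta^{D-n/k}/C)$.

By the Kolmogorov--Tikhomirov theorem \cite{KT}, the unit ball of $C^k(B)$ has a $\tau$-net in the uniform norm with at most $\exp(C\tau^{-n/k})$ elements. Take $\tau=\eta^{1-\kappa}$ and multiply the net by $\eta$. Since $n/k-D>(1-\kappa)n/k$, one choice of the $p_l$ succeeds for the whole net. For every $\varphi$ there is then an $l$ with $\sup|p_l+\psi_l^\varphi|\le C\eta^{1-\kappa}$. The $k$th derivative of this function is at most $C\eta$. By interpolation, its $C^k$ norm is at most $\eta'=C\eta^{1-\kappa}$.

Let $g'$ be the function given by $\mathsf S(\alpha)$ for $\eta'$. Let $\chi$ be a smooth cutoff equal to one on $2B$ and supported in the interior of $3B$. Define
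\[
 g(x_l+\rho(\xi,y))=\eta\,\chi(\xi,y)\bigl(|y|^2+p_l(\xi)+g'(\xi)\bigr)\qquad(|(\xi,y)|\le3),
\]
and let $g=0$ elsewhere. Its $C^k$ norm is bounded because $\rho^k=\eta$. For the index $l$ found above, $g'+p_l+\psi_l^\varphi$ has an interior critical point $\xi$ with value of modulus at most $C\eta'^\alpha$. Together with its minimizer $y$, this point gives a critical point of $g+\varphi$ with value of modulus at most $C\eta^{1+(1-\kappa)\alpha}=C\eta^{\alpha+1/2}$.
\end{proof}

\end{document}
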